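\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\widetilde{A}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Count}{\mathsf{Count}}
\newcommand{\Sort}{\mathsf{Sort}}
\newcommand{\Edges}{\mathsf{Edges}}
\newcommand{\Verts}{\mathsf{Verts}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lab}{\mathrm{label}}
\newcommand{\prev}{\mathrm{prev}}

\title{Near-Optimal Loop Complexity for Hypergraph Reasoning\\ with Looped Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

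\begin{document}
\maketitle

\begin{abstract}
A looped transformer whose attention heads read an incidence matrix can execute hypergraph algorithms with constant depth and width. The constructions of Huang, Liang, Shi, Song and Zhuang handle one hyperedge, or one triple of indices, per loop, and their parameters fix a largest admissible input. We study how many loops are needed on hypergraphs with fewer than $K$ vertices and fewer than $K$ hyperedges. For polynomially bounded weights, we reduce the number of loops from $O(K)$ to $O(\log^2K)$ for degrading a hypergraph to a graph, from $O(K^2)$ to $O(K)$ for shortest paths, and from $O(K^3)$ to $O(K)$ for the Helly property. Each network has one layer, three heads and parameters independent of the input size, and is exact in $O(\log K)$-bit floating-point arithmetic on integer weights. We prove that at this precision the Helly property requires $\Omega(K/\log K)$ loops, and that polylogarithmic degradation is impossible in fixed-point arithmetic. The Helly test rests on a counting identity, which also gives a truly subcubic sequential algorithm. The best earlier bound we know is quartic.
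\end{abstract}

\section{Introduction}\label{sec:intro}

Neural algorithmic reasoning \cite{vb21} asks when a neural network can carry out a classical algorithm. Looped transformers are a natural model for this question, since one block with a fixed number of parameters can be applied for as long as the input requires \cite{grs23}. Back de Luca and Fountoulakis \cite{bf24} added attention heads that multiply by the adjacency matrix of a graph. With these heads, a block of constant width simulates graph search and Dijkstra's algorithm, and the model is Turing complete.

Huang, Liang, Shi, Song and Zhuang \cite{hls25} carried this approach to hypergraphs with $n_v$ vertices and $n_e$ hyperedges. Their two main theorems give a 10-layer block for \emph{degradation}, which finds the lightest hyperedges joining vertices, and an 11-layer block for a routine intended to test the \emph{Helly property}. They also give a 27-layer block for shortest paths. The parameters contain a rotation angle $\widehat\delta$, which limits the input size to $O(\widehat\delta^{-1})$, and a bound on the stored values.

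These constructions are sequential. Degradation visits one hyperedge per loop, and the Helly routine visits one triple of indices per loop. Yet every loop multiplies by the whole incidence matrix. Since universality says nothing about this cost, we ask:
\begin{center}
\emph{How many loops does a transformer of constant depth and width\\ need to solve these hypergraph problems?}
\end{center}

\paragraph{Our Contribution.}
Let $K=\max\{n_v,n_e\}+1$, and let the weights lie in $[1,U]$. We keep the architecture of \cite{hls25} and change the positional encoding and the algorithms. Each of our networks has one layer, three heads and parameters in $\{0,\pm\frac12,\pm1\}$, and the same network serves all $K$ and $U$.
\begin{itemize}
\item Degradation takes $O(\log^2K)$ loops, and $O(1)$ loops for integer weights below $K$ (Theorem~\ref{thm:deg}). Logarithmic floating-point precision suffices for this, and logarithmic fixed-point precision does not (Theorem~\ref{thm:deglow}).
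\item The Helly property can be decided in $O(K+\log U)$ loops (Theorem~\ref{thm:helly}). At logarithmic precision, in any number format, $\Omega(K/\log K)$ loops are necessary (Theorem~\ref{thm:hellylow}).
\item Single-source shortest paths take $O(\min\{n_v,n_e\})$ loops (Theorem~\ref{thm:dij}).
\item On an ordinary computer, our Helly test runs in time $O(K^3)$, or $O(K^{2.69})$ with fast matrix multiplication (Corollary~\ref{cor:ram}).
\end{itemize}

\begin{table}[!ht]
\centering\small
\begin{tabular}{l|cc|cc|l}
 & \multicolumn{2}{c|}{\cite{hls25}} & \multicolumn{2}{c|}{This paper} & \\
Task & Layers & Loops & Layers & Loops & Lower bound at $O(\log K)$ bits\\ \hline
Degradation & 10 & $O(n_e)$ & 1 & $O(\log^2K)$ & $\Omega(n_e/\log K)$, fixed-point\\
Shortest paths & 27 & $O(n_vK)$ & 1 & $O(\min\{n_v,n_e\})$ & $\Omega(n_e/\log K)$, fixed-point\\
Helly & 11 & $O(n_v^3)$ & 1 & $O(K)$ & $\Omega(K/\log K)$, any format
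\end{tabular}
\caption{Results for $U=K^{O(1)}$. The loop counts for \cite{hls25} are read off its pseudocode. The first two lower bounds are for $n_v>8n_e^2$, and the third is for $n_v=n_e$.}
\end{table}

\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:main} states the main results. Section~\ref{sec:ops} describes the basic operations, and Section~\ref{sec:sim} assembles them into networks. Section~\ref{sec:concl} concludes. The appendix contains the formal statements and proofs.

\section{Related Work}\label{sec:related}

\subsection{Neural Networks That Execute Algorithms}
The closest works are \cite{hls25} and \cite{bf24}. We take from them the architecture and the idea of selecting a value by subtracting a large number before a ReLU. The view of a looped transformer as a computer with a program counter is due to \cite{grs23}. More recently, \cite{zl26} simulates multitape Turing machines with constant-precision looped transformers, and \cite{dcd26} runs Dijkstra's algorithm on $n$-vertex graphs in $n-1$ chain-of-thought steps with embeddings of dimension $\Theta(n)$. We know of no later improvement of the loop counts of \cite{hls25}, and of no earlier lower bound on them.

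\subsection{Helly Hypergraphs}
The classical test of Berge and Duchet \cite{bd75} inspects all triples of vertices. Its refinement in \cite{dlps08} takes time $O(Rn_v^3+Nn_v^2)$, where $R$ is the largest size of a hyperedge and $N$ is the sum of the sizes; see \cite[Theorems 2.7 and 2.10]{dgs22}. This is the best bound we know, and it is quartic for dense hypergraphs with $n_v=n_e$. The dual property, conformality, is closely tied to clique enumeration \cite{sch26}. Part 2 of our Lemma~\ref{lem:criterion} is the extension step of the enumeration algorithm of \cite{tias77}, in dual form. We have not found the counting identity in Part 3 of that lemma in the literature.

\subsection{Looped Transformers: Depth, Precision and Lower Bounds}
It is known that one looped layer can imitate several layers \cite{sdl25,xnh26}. Lemma~\ref{lem:compile} adapts this idea to incidence heads, branching and rounding, so the main novelty here is the number of loops. Addressing rows through the encoding $(i,i^2)$ is standard \cite{bklp24}, and our floating-point model follows \cite{ms23,chi25}. Extracting a minimum from a sum of exponentials goes back to Yuval \cite{yuv76}.

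Our Helly lower bound applies the cut method of distributed computing \cite{dko14}, which \cite{lou20} used for graph neural networks. Our fixed-point lower bound is a statement about matrix-vector queries \cite{swyz19}. It combines the chain-rule argument familiar from augmented indexing with a description-length argument from adaptive data analysis \cite{dfh15}.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:hyper} and~\ref{sec:lt} define the tasks and the architecture, and Section~\ref{sec:simdef} says what it means to solve a task.

\subsection{Notation}\label{sec:notation}
Let $[n]=\{1,\dots,n\}$ and $\phi(x)=\max\{x,0\}$. A \emph{column} is a vector in $\R^K$ with rows numbered $0,\dots,K-1$, and a scalar is identified with a constant column. Operations on columns are entrywise, and $\chi(\cdot)$ is the $0/1$ indicator of a condition. We write $\iota$ for the column with $\iota_i=i$, and $\delta_t=\chi(\iota=t)$. An \emph{index column} has entries in $\{0,\dots,K-1\}$. For an index column $c$, the column $a[c]$ has entries $a_{c_i}$.

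\subsection{Hypergraph}\label{sec:hyper}
A weighted hypergraph $H=(V,E,w)$ has vertices $v_1,\dots,v_{n_v}$ and nonempty hyperedges $e_1,\dots,e_{n_e}\subseteq V$, where $n_v,n_e\ge1$ and repetitions are allowed. The weights are positive reals, scaled to lie in $[1,U]$.

\begin{definition}[Padded incidence matrix]
The matrix $\A\in\R^{K\times K}$ has $\A_{i,j}=w(e_j)$ if $v_i\in e_j$. All other entries, including those of row $0$ and column $0$, are zero.
\end{definition}

\begin{definition}[Tasks]\label{def:tasks}
Let $D(x,y)=\min\{w(e):x,y\in e\}$, with $\min\emptyset=\infty$.
\begin{itemize}
\item \textbf{Degradation.} Given $s\in[n_v]$, output $D(v_s,v)$ for every $v\in V$.
\item \textbf{Shortest paths.} Given $s\in[n_v]$, output all distances from $v_s$ in the graph with edge lengths $D$, together with predecessors on shortest paths.
\item \textbf{Helly.} Decide whether $H$ is Helly, that is, whether every nonempty family of pairwise intersecting hyperedges has a common vertex.
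\end{itemize}
\end{definition}

Two points matter in comparing these tasks with the pseudocode of \cite{hls25}. Its degradation routine omits the test $v_s\in e$. This is the case of our task in which $v_s$ has been added to every hyperedge. Its Helly routine rejects as soon as three inspected hyperedges have no common vertex, even if they are pairwise disjoint, so as printed it does not decide the standard property above. Replacing it by the test of \cite{bd75} still leaves $\Theta(n_v^3)$ triples to inspect.

\subsection{Looped Transformers}\label{sec:lt}
The hardmax $\sigma$ replaces each row of a matrix by the uniform distribution on the positions of its largest entries.

\begin{definition}[Looped transformer, following \cite{bf24,hls25}]\label{def:lt}
The state is a matrix $X\in\R^{K\times d}$. A head of type $G\in\{I,\A,\A^\top\}$ computes
\[
G\,\sigma(XW_QW_K^\top X^\top)\,XW_V,\qquad W_Q,W_K\in\R^{d\times2},\quad W_V\in\R^{d\times d}.
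\]
Heads of type $\A$ or $\A^\top$ are \emph{incidence heads}. A layer adds the outputs of its heads to $X$, obtaining $Y$, and returns
\[
Y+\phi(\phi(\phi(YW^{(1)})W^{(2)})W^{(3)})W^{(4)},\qquad W^{(j)}\in\R^{d\times d}.
\]
A \emph{loop} applies a fixed sequence of layers. Loops are repeated until row $0$ of a designated termination column is nonzero.
\end{definition}

\begin{definition}[Compact transformer]\label{def:compact}
A looped transformer is \emph{compact} if it has one layer with one head of each type, and all its parameters lie in $\{0,\pm\frac12,\pm1\}$. Its parameters and its dimension $d$ are independent of $K$ and $U$.
\end{definition}

We do not optimize the constant $d$.

\subsection{Simulation}\label{sec:simdef}

\begin{definition}[Encoding]\label{def:enc}
Let $\beta$ be the least power of two with $\beta\ge16KU$, and let $M=\beta^4$. The initial state consists of:
\begin{itemize}
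\item the positional columns $\iota$, $\iota^2$ and $g$, where $g_i=\beta^{-i}$;
\item the scalars $1,n_v,n_e,\beta,M$, the scalar $s$ if the task has one, and $\mu=(0,M,\dots,M)^\top$;
\item a fixed list of further columns, each equal to the scalar $0$ or $M$.
\end{itemize}
The output is read from designated columns of the final state, with $\beta$ standing for $\infty$.
\end{definition}

Thus the network sees the hyperedges and their weights only through $\A$.

\begin{definition}[Floating-point arithmetic]\label{def:float}
Let $\F_p=\{a2^b:a,b\in\Z,\ |a|,|b|<2^p\}$. In $p$-bit floating-point arithmetic, each entry of a matrix sum or product is evaluated exactly and rounded to a nearest element of $\F_p$. A head computes, in order, its queries, keys and values, then its scores, then the averages of the selected values (each rounded once), and then the product with $G$.
\end{definition}

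Rounding is monotone and fixes $\F_p$. Its relative error is at most $2^{1-p}$ on numbers whose absolute value lies between $2^{-2^{p-1}}$ and $2^{2^{p-1}}$.

\begin{definition}[Solving a task]\label{def:solve}
A compact transformer \emph{solves} a task in $T$ loops if, on every instance of every size, it halts within $T$ loops with exactly the right output in both of the following modes:
\begin{itemize}
\item exact arithmetic, with real weights in $[1,U]$;
\item $p$-bit floating-point arithmetic for any $p\ge5\log_2\beta$, with integer weights in $[1,U]$.
\end{itemize}
\end{definition}

\section{Main Results}\label{sec:main}

Section~\ref{sec:deg} treats degradation and Section~\ref{sec:helly} treats the Helly property. Section~\ref{sec:disc} gives further consequences.

\subsection{Degradation}\label{sec:deg}
Suppose each hyperedge $e_j$ carries an integer $c_j$. We place $\beta^{-c_j}$ in row $j$ and multiply by $\A$. At each vertex, the order of magnitude of the sum reveals the least $c_j$ among its hyperedges, and one attention step recovers this number. We call the operation $\Min$. Algorithm~\ref{alg:deg} applies it to the ranks of the weights. There, $\Sort(a,b)$ sorts the pairs $(a_i,b_i)$ by their first entries.

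\begin{algorithm}[!ht]
\caption{Parallel degradation}\label{alg:deg}
\begin{algorithmic}[1]
\State $x\gets\A^\top\delta_s$ \Comment{Weights of the hyperedges containing $v_s$}
\State $a\gets x$ in the rows where $x>0$, and $\beta$ elsewhere \Comment{Lemma~\ref{lem:basic}}
\State $(a',\pi)\gets\Sort(a,\iota)$ \Comment{Lemma~\ref{lem:sort}}
\State $\rho\gets$ the second output of $\Sort(\pi,\iota)$ \Comment{$\rho=\pi^{-1}$}
\State \Return $a'[\Min(\rho)]$ \Comment{Lemma~\ref{lem:min}}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Degradation, informal version of Theorem~\ref{thm:f:deg}]\label{thm:deg}
A compact transformer solves degradation in $O(\log^2K)$ loops. For integer weights less than $K$, a compact transformer solves it in $O(1)$ loops.
\end{theorem}

The numbers $\beta^{-i}$ have short floating-point representations but a large dynamic range. Without such a range, the scan of \cite{hls25} is close to optimal.

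\begin{theorem}[Fixed-point lower bound, informal version of Theorem~\ref{thm:f:deglow}]\label{thm:deglow}
Suppose that a looped transformer of constant size multiplies $\A$ and $\A^\top$ only by $p$-bit fixed-point vectors. For $n_v>8n_e^2$ and weights $1,\dots,n_e$, it needs $\Omega(n_e/(p+\log n_e))$ loops for degradation, and also for shortest paths.
\end{theorem}

Take $n_v=8n_e^2+1$ and $\Theta(\log K)$ bits. The same instances of degradation then need $O(1)$ loops in floating-point arithmetic and $\Omega(\sqrt K/\log K)$ loops in fixed-point arithmetic.

\subsection{Helly}\label{sec:helly}
Let $c(x,v)$ be the number of hyperedges containing both $x$ and $v$. Lemma~\ref{lem:criterion} shows that
\begin{equation}\label{eq:id}
\sum_{x\in V}\sum_{e\in E}\max_{v\in e}c(x,v)\ \le\ \sum_{e\in E}\ \sum_{f\in E:\,f\cap e\ne\emptyset}|f|,
\end{equation}
with equality exactly when $H$ is Helly. The left side can be accumulated one vertex at a time, and the right side one hyperedge at a time. No table indexed by pairs is stored.

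In Algorithm~\ref{alg:helly}, sets are stored as indicator columns. The set $\Edges(S)$ consists of the hyperedges meeting $S\subseteq V$, the set $\Verts(F)$ is the union of $F\subseteq E$, and $\Count(F)_i$ is the number of members of $F$ containing $v_i$. The operation $\Min^\top$ takes a minimum over the vertices of each hyperedge.

\begin{algorithm}[!ht]
\caption{Helly test by counting}\label{alg:helly}
\begin{algorithmic}[1]
\State Run the preprocessing for $\Count$, and set $\Delta\gets0$ \Comment{Lemma~\ref{lem:count}}
\For{$t=1,\dots,K-1$}
\State $c\gets\Count(\Edges(\delta_t))$ \Comment{$c_i=c(v_t,v_i)$}
\State $\Delta\gets\Delta-\big(K-1-\Min^\top(K-1-c)\big)$ \label{line:left}\Comment{Lemma~\ref{lem:min}}
\State $\Delta\gets\Delta+\Count(\Edges(\Verts(\delta_t)))$ \label{line:right}\Comment{Hyperedges meeting $e_t$}
\EndFor
\State \Return $\chi(\sum_i\Delta_i=0)$
\end{algorithmic}
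\end{algorithm}

\begin{theorem}[Helly, informal version of Theorem~\ref{thm:f:helly}]\label{thm:helly}
A compact transformer decides the Helly property in $O(K+\log U)$ loops. For $U=K^{O(1)}$, the bound $O(K)$ holds even if $g$ is removed from the encoding.
\end{theorem}

\begin{theorem}[Helly lower bound, informal version of Theorem~\ref{thm:f:hellylow}]\label{thm:hellylow}
A looped transformer with $L$ layers, feature dimension $d$ and $b$ bits per entry needs $\Omega(\min\{n_v,n_e\}/(Ldb))$ loops to decide the Helly property. This holds for any number of heads.
\end{theorem}

\subsection{Further Discussion}\label{sec:disc}
The criterion \eqref{eq:id} is also useful outside the transformer model. Let $\omega$ denote the exponent of matrix multiplication.

\begin{corollary}[Sequential recognition]\label{cor:ram}
The Helly property can be decided deterministically in time $O(N(n_v+n_e))$, where $N=\sum_e|e|$. It can also be decided in time $K^{(3+\omega)/2+o(1)}=O(K^{2.69})$.
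\end{corollary}

Part of the gain survives when the incidence heads receive only $0/1$ vectors. For a vertex $v_i$ and a hyperedge $e$, let $F$ indicate the hyperedges that contain $v_i$ and meet $e$, and put $y=\A F$. Since weights are positive, $v_j$ lies in all of these hyperedges exactly when $y_j=y_i$. So Part 2 of Lemma~\ref{lem:criterion} can be checked in $O(1)$ loops per pair, and in $O(n_vn_e)$ loops overall.

\section{Key Operation Implementation}\label{sec:ops}

We write all constructions in a small language whose instructions act on whole columns.

\begin{definition}[Column program]\label{def:prog}
A \emph{column program} is a fixed finite flowchart over finitely many registers in $\R^K$. The columns in the first two items of Definition~\ref{def:enc} are read-only registers, and all other registers start at zero. A step is one of the following:
\begin{enumerate}
\item $r\gets a+b$, $r\gets a-b$, $r\gets a/2$ or $r\gets\phi(a)$;
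\item $r\gets\A a$ or $r\gets\A^\top a$;
\item $r\gets\sigma(qk^\top+q'k'^\top)\,a$;
\item a branch on a register equal to the scalar $0$ or $M$, or a halt.
\end{enumerate}
All entries must stay in $[-M,M]$. In floating-point mode, the result of each step and the scores in an attention step are rounded once.
\end{definition}

\paragraph{Lookup, Selection and Comparison.}
In $O(1)$ steps, every row can read a row of its choice, choose between two values, or compare two reals. Comparison uses attention, so it needs no gap between its arguments (Lemma~\ref{lem:basic}).

\paragraph{Division and Sorting.}
Entrywise long division takes logarithmically many steps (Lemma~\ref{lem:div}). It supplies the addresses for a sorting network (Lemma~\ref{lem:sort}).

\paragraph{Minimum over Incidences.}
The operations $\Min$ and $\Min^\top$ take $O(1)$ steps. Their scores have a margin large enough to survive rounding (Lemma~\ref{lem:min}).

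\paragraph{Counting.}
Multiplication by $\A$ gives weighted sums, whereas \eqref{eq:id} needs counts. We recover the weights once (Lemma~\ref{lem:weights}) and cancel them by approximate reciprocals (Lemma~\ref{lem:count}).

\paragraph{Generating the Geometric Column.}
Averaging over a prefix of the rows divides a scalar by the length of the prefix. This lets a program build $g$ itself (Lemma~\ref{lem:geom}).

\section{Simulation}\label{sec:sim}

Section~\ref{sec:simprog} converts programs into networks, and Section~\ref{sec:simdij} treats shortest paths.

\subsection{Column Programs}\label{sec:simprog}
The three heads always perform the same operations on dedicated columns. The MLP keeps a program counter and moves data to and from those columns.

\begin{lemma}[Compilation, informal version of Lemma~\ref{lem:f:compile}]\label{lem:compile}
Every column program is simulated by a compact transformer with $O(1)$ loops per step.
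\end{lemma}

\subsection{Dijkstra's Algorithm}\label{sec:simdij}
As in classical hypergraph search \cite{glpn93}, we process each hyperedge once. We keep tentative labels on the hyperedges and settle all remaining vertices of a hyperedge together (Algorithm~\ref{alg:dij}). Each round therefore uses up both a vertex and a hyperedge.

\begin{theorem}[Shortest paths, informal version of Theorem~\ref{thm:f:dij}]\label{thm:dij}
A compact transformer solves shortest paths in $O(\min\{n_v,n_e\})$ loops, multiplying $\A$ and $\A^\top$ only by $0/1$ vectors.
\end{theorem}

By Theorem~\ref{thm:deglow}, for $n_v>8n_e^2$ this is optimal among such networks up to a factor $O(\log n_e)$.

\section{Conclusion}\label{sec:concl}

A single looped layer with fixed parameters degrades a hypergraph in polylogarithmically many loops, and decides the Helly property in linearly many. At logarithmic precision, the Helly bound is optimal in terms of $K$ up to a factor $O(\log K)$. We leave open whether this factor can be removed, how many loops the Helly property needs in fixed-point arithmetic, and whether floating-point arithmetic allows sublinearly many loops for shortest paths. Our results concern what the networks can represent, and we make no claim about training.

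\begin{thebibliography}{DLPS08}\small

\bibitem[Bat68]{bat68} K.~E. Batcher. Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, 1968.

\bibitem[BD75]{bd75} C.~Berge and P.~Duchet. A generalization of Gilmore's theorem. In \emph{Recent Advances in Graph Theory}, 1975.

\bibitem[BF24]{bf24} A.~Back de Luca and K.~Fountoulakis. Simulation of graph algorithms with looped transformers. In \emph{ICML}, 2024. arXiv:2402.01107.

\bibitem[BKLP24]{bklp24} P.~Barcel\'o, A.~Kozachinskiy, A.~W. Lin and V.~Podolskii. Logical languages accepted by transformer encoders with hard attention. In \emph{ICLR}, 2024.

\bibitem[Chi25]{chi25} D.~Chiang. Transformers in uniform $\mathsf{TC}^0$. \emph{TMLR}, 2025.

\bibitem[CT06]{ct06} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[DCD26]{dcd26} D.~Dutta, A.~Chakrabarty and S.~Das. Chain-of-thought shows the path to a tree: Realizing branching complexity. arXiv:2608.11716, 2026.

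\bibitem[DFH+15]{dfh15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth. Generalization in adaptive data analysis and holdout reuse. In \emph{NeurIPS}, 2015.

\bibitem[DGS22]{dgs22} M.~C. Dourado, L.~N. Grippo and M.~D. Safe. On the generalized Helly property of hypergraphs, cliques, and bicliques. arXiv:2201.12610, 2022.

\bibitem[DKO14]{dko14} A.~Drucker, F.~Kuhn and R.~Oshman. On the power of the congested clique model. In \emph{PODC}, 2014.

\bibitem[DLPS08]{dlps08} M.~C. Dourado, M.~C. Lin, F.~Protti and J.~L. Szwarcfiter. Improved algorithms for recognizing $p$-Helly and hereditary $p$-Helly hypergraphs. \emph{Information Processing Letters}, 108, 2008.

\bibitem[DP09]{dp09} R.~Duan and S.~Pettie. Fast algorithms for (max,min)-matrix multiplication and bottleneck shortest paths. In \emph{SODA}, 2009.

\bibitem[GLPN93]{glpn93} G.~Gallo, G.~Longo, S.~Pallottino and S.~Nguyen. Directed hypergraphs and applications. \emph{Discrete Applied Mathematics}, 42, 1993.

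\bibitem[GRS+23]{grs23} A.~Giannou, S.~Rajput, J.~Sohn, K.~Lee, J.~D. Lee and D.~Papailiopoulos. Looped transformers as programmable computers. In \emph{ICML}, 2023.

\bibitem[HLS+25]{hls25} Z.~Huang, Y.~Liang, Z.~Shi, Z.~Song and Z.~Zhuang. Neural algorithmic reasoning for hypergraphs with looped transformers. arXiv:2501.10688, 2025.

\bibitem[Lou20]{lou20} A.~Loukas. What graph neural networks cannot learn: Depth vs width. In \emph{ICLR}, 2020.

\bibitem[MS23]{ms23} W.~Merrill and A.~Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. \emph{TACL}, 11, 2023.

\bibitem[Sch26]{sch26} M.~Schirneck. Transversal rank, conformality and enumeration. arXiv:2603.06402, 2026.

\bibitem[SDL+25]{sdl25} N.~Saunshi, N.~Dikkala, Z.~Li, S.~Kumar and S.~J. Reddi. Reasoning with latent thoughts: On the power of looped transformers. In \emph{ICLR}, 2025.

\bibitem[SWYZ19]{swyz19} X.~Sun, D.~P. Woodruff, G.~Yang and J.~Zhang. Querying a matrix through matrix-vector products. In \emph{ICALP}, 2019.

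\bibitem[TIAS77]{tias77} S.~Tsukiyama, M.~Ide, H.~Ariyoshi and I.~Shirakawa. A new algorithm for generating all the maximal independent sets. \emph{SIAM Journal on Computing}, 6, 1977.

\bibitem[VB21]{vb21} P.~Veli\v{c}kovi\'c and C.~Blundell. Neural algorithmic reasoning. \emph{Patterns}, 2, 2021.

\bibitem[XNH+26]{xnh26} Q.~Xie, F.~Niu, J.~He, H.~Qiu, Q.~Zheng, X.~Wu, B.~Chong and T.~He. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.

\bibitem[Yuv76]{yuv76} G.~Yuval. An algorithm for finding all shortest paths using $N^{2.81}$ infinite-precision multiplications. \emph{Information Processing Letters}, 4, 1976.

\bibitem[ZL26]{zl26} K.~Zhou and P.~Lu. Internalizing chain-of-thought into looped transformers. arXiv:2610.25998, 2026.

\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
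Section~\ref{app:tools} states the external results we use. Sections~\ref{app:ops}, \ref{app:sim} and~\ref{app:main} prove the claims of Sections~\ref{sec:ops}, \ref{sec:sim} and~\ref{sec:main}, respectively.

\section{Tools From Previous Work}\label{app:tools}

We use the standard form of bitonic sort in which all comparators point the same way.

\begin{lemma}[Bitonic sort, \cite{bat68}]\label{lem:batcher}
Let $n$ be a power of two. Keys in positions $0,\dots,n-1$ are sorted by performing the following stages for $\kappa=2,4,\dots,n$:
\begin{itemize}
\item one stage that pairs $i$ with $i+\kappa-1-2(i\bmod\kappa)$;
\item if $\kappa\ge4$, then for $j=\kappa/4,\kappa/8,\dots,1$, one stage that pairs $i$ with $i+j$ whenever $(i\bmod 2j)<j$.
\end{itemize}
In each stage, a pair exchanges its keys if the lower position holds the strictly larger key.
\end{lemma}

\begin{lemma}[Fano's inequality, see \cite{ct06}]\label{lem:fano}
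If a function of $S$ predicts a bit $B$ with probability $\pi$, then $\mathsf H(B\mid S)\le-\pi\log_2\pi-(1-\pi)\log_2(1-\pi)$, where $\mathsf H$ is Shannon entropy. In particular, $\mathsf H(B\mid S)\ge1/2$ implies $\pi\le0.9$.
\end{lemma}

\begin{lemma}[Max-min product, \cite{dp09}]\label{lem:dp}
Given $n\times n$ matrices $P$ and $Q$, all the numbers $\max_k\min\{P_{i,k},Q_{k,j}\}$ can be computed deterministically in time $n^{(3+\omega)/2+o(1)}$.
\end{lemma}

\section{Missing Proofs in Key Operation Implementation}\label{app:ops}

Every lemma in this section holds in both modes of Definition~\ref{def:solve}. Since $2^p\ge\beta^5$, the set $\F_p$ contains all multiples of $1/2$ in $[-M,M]$ and all powers of two in $[\beta^{-K},M]$. In floating-point mode the weights are integers, and every quantity we compute is, up to sign, of one of these two kinds unless its rounding is discussed. Apart from the uses of $M$ in selection and branching, all registers stay in $[-\beta^3,\beta^3]$.

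\subsection{Lookup, Selection and Comparison}

\begin{lemma}[Basic operations]\label{lem:basic}
A column program performs each of the following in $O(1)$ steps.
\begin{itemize}
\item \textbf{Part 1 (lookup).} Let $c$ be an index column and let $t\in\{1,\beta\}$. Given $a$ and a column $y$ with $|y_i-tc_i|<t/2$ for all $i$, compute $a[c]$.
\item \textbf{Part 2 (selection).} Given a $0/1$ column $z$ and columns $a,b$, compute the column equal to $a$ where $z=1$ and to $b$ elsewhere.
\item \textbf{Part 3 (comparison).} Compute $\chi(a>b)$, $\chi(a=b)$ and Boolean combinations of $0/1$ columns.
\item \textbf{Part 4 (aggregation).} Compute, as scalars, the largest or smallest entry of a column and a row attaining it. Branch on a scalar bit.
\item \textbf{Part 5 (incidence).} Compute $\Edges(S)$ and $\Verts(F)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Part 1.} Attend to the values $a$ with scores
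\[
2y_ij-tj^2=y_i^2/t-t(j-y_i/t)^2 .
\]
The unique maximum in row $i$ is at $j=c_i$. In floating-point mode we use this only with integer $y$, so the scores are integers of absolute value at most $\beta^3$.

\textbf{Part 2.} The column $m=\mu[1-z]$ is $0$ where $z=1$ and $M$ elsewhere. Hence
\[
\phi(\phi(a)-m)-\phi(\phi(-a)-m)
\]
equals $a$ where $z=1$ and $0$ elsewhere. This remains exact under rounding, since subtracting zero is exact and a nonpositive number rounds to a nonpositive number. Treat $b$ in the same way with $1-z$ in place of $z$, and add the results.

\textbf{Part 3.} We have $\delta_0=\phi(1-\iota)$. Attend to the values $\delta_0$ with scores $(a_i-b_i)(\delta_0)_j$. The result $r_i$ is $1$, $1/K$ or $0$ according as $a_i>b_i$, $a_i=b_i$ or $a_i<b_i$. Since $K\ge2$, the number $1/K$ and its rounding are at most $1/2$. So $\chi(a>b)=\phi(2r-1)$. Negation and conjunction are $1-z$ and $\phi(z+z'-1)$.

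\textbf{Part 4.} Attending to the values $a$ with scores $a_j$ gives $\max_ja_j$ in every row. A row attaining it is the largest entry of the column equal to $\iota$ where $a$ is maximal and to $0$ elsewhere. Minima follow by negation. To branch on a bit $z$, branch on $\mu[z]$.

\textbf{Part 5.} As the weights are positive, $\Edges(S)=\chi(\A^\top S>0)$ and $\Verts(F)=\chi(\A F>0)$.
\end{proof}

\subsection{Division and Sorting}

\begin{lemma}[Division]\label{lem:div}
Let $a\in[0,\beta]^K$ and $b\in[1,\beta]^K$. A column program computes $\lfloor a/b\rfloor$ and the remainder $a-b\lfloor a/b\rfloor$ in $O(\log(2+\max_ia_i))$ steps.
\end{lemma}

\begin{proof}
Start with $t=b$, $r=a$, $q=0$ and the scalar $\kappa=1$. While $t_i\le a_i$ in some row, double $t$ and $\kappa$. This ends with $\kappa\le\max\{1,2\max_ia_i\}$, so $t\le2\beta^2$.

Now, while $\kappa>1$, halve $t$ and $\kappa$, and in the rows with $t_i\le r_i$ subtract $t_i$ from $r_i$ and add $\kappa$ to $q_i$. Each iteration preserves $t=\kappa b$, $a=qb+r$ and $0\le r<t$. When $\kappa=1$, the columns $q$ and $r$ are the quotient and the remainder.
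\end{proof}

\begin{lemma}[Sorting]\label{lem:sort}
Let $a,b\in[0,\beta]^K$. A column program computes $\Sort(a,b)$ in $O(\log^2K)$ steps.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:batcher} with $n=2^{\lceil\log_2K\rceil}$, imagining the key $+\infty$ in positions $K,\dots,n-1$. These keys never move, so a row whose partner is at least $K$ may take itself as its partner.

For each $\kappa$, compute $\iota\bmod\kappa$ in $O(\log K)$ steps by Lemma~\ref{lem:div}. In the later stages for this $\kappa$, one conditional subtraction turns $\iota\bmod4j$ into $\iota\bmod2j$. From these remainders, the partners in a stage are found in $O(1)$ steps.

Each row then looks up its partner's pair. It adopts that pair if the partner is higher and has a strictly smaller key, or is lower and has a strictly larger key. There are $O(\log K)$ values of $\kappa$, and each costs $O(\log K)$ steps.
\end{proof}

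\subsection{Minimum over Incidences}

\begin{lemma}[Minimum over incidences]\label{lem:min}
Let $c$ be an index column, and define
\[
\Min(c)_i=\min\{c_j:v_i\in e_j\},\qquad \Min^\top(c)_j=\min\{c_i:v_i\in e_j\},
\]
where an empty minimum, including one in a padding row, equals $K-1$. A column program computes both columns in $O(1)$ steps.
\end{lemma}

\begin{proof}
We treat $\Min$; for $\Min^\top$, replace $\A$ by $\A^\top$. Compute $y=\A(g[c])$, and attend to the values $\iota$ with scores
\[
\Phi_{i,j}=-2jy_i-\beta^{-j}.
\]
This is an attention step with $q=y$, $k=-2\iota$, $q'=1$ and $k'=-g$. If row $i$ has no incidence, then $y_i=0$ and the unique maximum is at $j=K-1$.

Otherwise let $m=\Min(c)_i$. The sum $y_i$ has fewer than $K$ terms. Each is at most $U\beta^{-m}$, and one is at least $\beta^{-m}$. Hence
\begin{equation}\label{eq:window}
\beta^{-m}\le y_i\le\beta^{-m+1}/16 .
\end{equation}
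Both bounds lie in $\F_p$, so \eqref{eq:window} also holds for the rounded value of $y_i$. For $j>m$ we get
\[
\Phi_{i,m}-\Phi_{i,j}\ge2y_i-\beta^{-m}\ge y_i ,
\]
and for $j<m$ we get
\[
\Phi_{i,j+1}-\Phi_{i,j}=\beta^{-j}(1-1/\beta)-2y_i\ge\beta^{-m+1}/2-2y_i\ge6y_i .
\]
Thus $\Phi_{i,j}\le\Phi_{i,m}-y_i$ for every $j\ne m$, which proves the claim in exact arithmetic.

The numbers $\Phi_{i,m}$ and $\Phi_{i,m}-y_i$ have absolute value between $\beta^{-K}$ and $2Ky_i\le\beta^2$. Rounding moves each of them by at most $2^{2-p}Ky_i<y_i/2$, so their order stays strict. By monotonicity of rounding, $j=m$ remains the unique maximum.
\end{proof}

\subsection{Counting}

\begin{lemma}[Recovering the weights]\label{lem:weights}
Let $w$ be the column with $w_j=w(e_j)$ for $j\in[n_e]$ and zeros elsewhere. A column program computes $w$ in $O(\min\{n_v,n_e\})$ steps, multiplying $\A$ and $\A^\top$ only by $0/1$ columns.
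\end{lemma}

\begin{proof}
Recall that hyperedges are nonempty. If $n_v\le n_e$, take the entrywise maximum of $\A^\top\delta_t$ over $t\in[n_v]$. Otherwise, for each $t\in[n_e]$, write the largest entry of $\A\delta_t$ into row $t$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
After $O(K+\log U)$ steps of preprocessing, a column program computes $\Count(F)$ for any $F\subseteq E$ in $O(1)$ steps. The result is zero in padding rows.
\end{lemma}

\begin{proof}
The preprocessing computes $\theta=\lfloor\beta/\max\{w,1\}\rfloor$ by Lemmas~\ref{lem:weights} and~\ref{lem:div}. Then $\beta-U<w_j\theta_j\le\beta$ for all $j\in[n_e]$.

Given $F$, let $a$ equal $\theta$ on $F$ and $0$ elsewhere, and put $y=\A a$. The column $c=\Count(F)$ is an index column, since $c_i\le n_e<K$. Moreover, $|y_i-\beta c_i|\le KU\le\beta/16$. Part 1 of Lemma~\ref{lem:basic} with $t=\beta$ now returns $\iota[c]=c$.
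\end{proof}

\subsection{Generating the Geometric Column}

\begin{lemma}[Geometric column]\label{lem:geom}
A column program that does not read $g$ can compute it in $O(K(1+\log_KU))$ steps.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic} does not use $g$. By doubling, find the largest power of two $\kappa\le K$, so that $\kappa\ge\sqrt K$. Let $x$ be a scalar and let $t\le\kappa$ be a power of two. Attend with scores $\chi(j<t)$ to the column that holds $x$ in row $0$ and zeros elsewhere. The result is the scalar $x/t$.

To divide $x$ by $\beta$, set $b=\beta$ and, while $b>1$, divide both $x$ and $b$ by $\min\{b,\kappa\}$. This takes $\lceil\log\beta/\log\kappa\rceil=O(1+\log_KU)$ rounds. Starting from $x=1$, do this $K-1$ times, and write the $K$ successive values of $x$ into rows $0,\dots,K-1$.
\end{proof}

\section{Missing Proofs in Simulation}\label{app:sim}

\subsection{Column Programs}

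\begin{lemma}[Compilation, formal version of Lemma~\ref{lem:compile}]\label{lem:f:compile}
For every column program there is a compact transformer with the following property, in both modes of Definition~\ref{def:solve}. If the program halts after $T$ steps, then the transformer halts after $O(T)$ loops, and its state contains the final registers.
\end{lemma}

\begin{proof}
\textbf{Step 1: normal form.} Give every register a column. Add a temporary column, a termination column, input ports $q_0,q_0',k_0,k_0',a_0,a_1,a_2$ and output ports $o_0,o_1,o_2$, all initially zero. Assume for now that, whenever they are read, the output ports satisfy
\begin{equation}\label{eq:ports}
o_0=\sigma(q_0k_0^\top+q_0'k_0'^\top)a_0,\qquad o_1=\A a_1,\qquad o_2=\A^\top a_2 .
\end{equation}
An \emph{update} is an operation
\[
r\gets r+\lambda\phi(a)+\lambda'\phi(-a),\qquad\lambda,\lambda'\in\{0,\pm\tfrac12,\pm1\},
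\]
where $r$ is not an output port. An update can add $a$, $-a$, $a/2$ or $\phi(a)$ to $r$. With $a=r$ it can clear $r$, so two updates copy a column.

An arithmetic step clears the temporary column, accumulates its result there and copies it to the target. A step of type 2 or 3 copies its operands to the input ports, and then copies an output port to the target. A halt adds $1$ to the termination column and has an arbitrary successor. We obtain a finite flowchart whose nodes are updates and branches, with $O(1)$ nodes per original step. After inserting idle updates, we may assume that each node and its successors are pairwise distinct.

The right sides of \eqref{eq:ports} always lie in $[-M,M]$. Indeed, $o_0$ consists of averages of entries of $a_0$. Each of $o_1,o_2$ is zero or the result of a step that the program executes.

\textbf{Step 2: heads.} We will keep the output ports zero between loops. The head of type $I$ has queries $(q_0,q_0')$ and keys $(k_0,k_0')$, and its value matrix sends $a_0$ to $o_0$. Both incidence heads have queries $(\iota,1)$ and keys $(\iota,-\iota^2/2)$. Their score $ij-j^2/2$ is uniquely maximized at $j=i$, so their attention matrix is the identity. Their value matrices send $a_1$ to $o_1$ and $a_2$ to $o_2$. After the heads are added, \eqref{eq:ports} holds and no other column has changed.

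\textbf{Step 3: MLP.} For each node $\ell$, add a control column $\gamma_\ell$. It equals $0$ if $\ell$ is the current node and $M$ otherwise. For $x\in[-M,M]^K$, the hidden unit $\phi(x-\gamma_\ell)$ equals $\phi(x)$ if $\ell$ is current and $0$ otherwise. Use the following units.
\begin{itemize}
\item For an update node $\ell$ with successor $\ell'$, add $\lambda\phi(a-\gamma_\ell)+\lambda'\phi(-a-\gamma_\ell)$ to $r$. Add $\phi(M-\gamma_\ell)$ to $\gamma_\ell$, and subtract it from $\gamma_{\ell'}$.
\item Let $\ell$ branch to $\ell_0$ if $t=0$ and to $\ell_1$ if $t=M$. Add $\phi(M-\gamma_\ell)$ to $\gamma_\ell$, and subtract it from $\gamma_{\ell_0}$. Add $\phi(t-\gamma_\ell)$ to $\gamma_{\ell_0}$, and subtract it from $\gamma_{\ell_1}$.
\item For each output port $o$, add $\phi(-o)-\phi(o)$ to $o$.
\end{itemize}
Let $W^{(1)}$ form these units, let $W^{(2)}=W^{(3)}=I$, and let $W^{(4)}$ hold the output coefficients. Pad with zero columns so that $d$ is at least the number of units. Since $M$ is read from the state, all parameters lie in $\{0,\pm\frac12,\pm1\}$. One loop executes the current node, activates its successor and clears the output ports. The claim in exact arithmetic follows by induction.

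\textbf{Step 4: rounding.} Queries, keys, values and the scores of the incidence heads are exact. So the output ports are rounded just as the corresponding program steps are. A unit of a noncurrent node has a nonpositive argument and remains zero after rounding. The arguments of all other units are exact. Each entry of the product with $W^{(4)}$ has at most one nonzero term or equals $M-M$. Clearing a column, adding to a zero column and changing the control columns are exact. The only remaining roundings occur when $a+b$, $a-b$ or $a/2$ is formed, and they agree with Definition~\ref{def:prog}.
\end{proof}

\subsection{Dijkstra's Algorithm}

\begin{algorithm}[!ht]
\caption{Shortest paths with labels on hyperedges}\label{alg:dij}
\begin{algorithmic}[1]
\State Compute $w$ \Comment{Lemma~\ref{lem:weights}}
\State $\dist\gets0$ in row $s$ and $\beta$ elsewhere; $\prev\gets0$; $\lab\gets\beta$; $S\gets\delta_s$; $\lambda\gets0$
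\Loop
\State $\lab_j\gets\lambda+w_j$ for all $e_j\in\Edges(S)$ with $\lab_j=\beta$ \label{line:label}
\State $C\gets\chi(\lab<\beta)\wedge\Edges(\chi(\dist=\beta))$
\State \textbf{if} $C$ is empty \textbf{then return} $\dist,\prev$
\State $t\gets$ a row of $C$ with least label; $\lambda\gets\lab_t$
\State $x\gets$ a row of $\Verts(\delta_t)$ with least $\dist$
\State $S\gets\Verts(\delta_t)\wedge\chi(\dist=\beta)$
\State $\dist_i\gets\lambda$ and $\prev_i\gets x$ for all $v_i\in S$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Shortest paths, formal version of Theorem~\ref{thm:dij}]\label{thm:f:dij}
There is a compact transformer that solves shortest paths, in the sense of Definition~\ref{def:solve}, in $O(\min\{n_v,n_e\})$ loops. Its incidence heads multiply only by $0/1$ columns.
\end{theorem}

\begin{proof}
Consider Algorithm~\ref{alg:dij}. Let $d^*(v)$ be the true distance from $v_s$ to $v$, and call $v_i$ settled if $\dist_i<\beta$. We claim that the following hold after each execution of line~\ref{line:label}.
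\begin{itemize}
\item Every settled $v_i$ has $\dist_i=d^*(v_i)\le\lambda$, and every unsettled $v$ has $d^*(v)\ge\lambda$.
\item A hyperedge $e$ has a label below $\beta$ exactly when it contains a settled vertex. Its label is then $w(e)+\min_{v\in e}d^*(v)$.
\end{itemize}
Such labels are at most $n_vU<\beta$, and the claim is clear in the first round.

Suppose the claim holds, and let $\lambda'$ be the least label in $C$. Any path from $v_s$ to an unsettled vertex passes from a settled vertex $y$ to an unsettled one through some hyperedge $e$. This $e$ lies in $C$, so the path has length at least $d^*(y)+w(e)\ge\lambda'$. In particular, if $C$ is empty, no unsettled vertex is reachable.

Otherwise, $v_x$ minimizes $d^*$ on $e_t$, so $\lambda'=d^*(v_x)+w(e_t)$. The unsettled vertices of $e_t$ therefore have distance exactly $\lambda'$, with predecessor $v_x$, and $\lambda'\ge\lambda$. A hyperedge first labelled in the next round meets the new set $S$ and contains no vertex settled earlier. Its least distance is thus $\lambda'$. This proves the claim.

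Each round except the last settles a vertex and removes $e_t$ from $C$ permanently. So there are at most $\min\{n_v,n_e\}+1$ rounds. Each takes $O(1)$ steps by Lemma~\ref{lem:basic}, and uses $\A$ only through $\Edges$ and $\Verts$. Apply Lemma~\ref{lem:f:compile}, noting that the ports $a_1,a_2$ hold only zero or operands of the program.
\end{proof}

\section{Missing Proofs in Main Results}\label{app:main}

\subsection{Degradation}

\begin{theorem}[Degradation, formal version of Theorem~\ref{thm:deg}]\label{thm:f:deg}
In the sense of Definition~\ref{def:solve}:
\begin{itemize}
\item \textbf{Part 1.} There is a compact transformer that solves degradation in $O(\log^2K)$ loops.
\item \textbf{Part 2.} There is a compact transformer that solves degradation in $O(1)$ loops on all instances with weights in $\{1,\dots,K-1\}$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:f:compile}, it suffices to give column programs.

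\textbf{Part 1.} In Algorithm~\ref{alg:deg}, $a_j=w(e_j)$ if $v_s\in e_j$, and $a_j=\beta$ otherwise. The first sort gives a nondecreasing column $a'=a[\pi]$. The second gives $\rho=\pi^{-1}$, so $a'[\rho]=a$. If $v_i$ lies in some hyperedge, then the output in row $i$ is
\[
a'_{\min\{\rho_j\,:\,v_i\in e_j\}}=\min\{a_j:v_i\in e_j\}.
\]
This is $D(v_s,v_i)$, with $\beta$ in place of $\infty$. If $v_i$ is isolated, the output is $a'_{K-1}$, which equals $\beta$ because $a_0=\beta$. By Lemmas~\ref{lem:basic}, \ref{lem:sort} and~\ref{lem:min}, the program takes $O(\log^2K)$ steps.

\textbf{Part 2.} Compute $x=\A^\top\delta_s$. Let $c=x-1$ where $x>0$, and $c=K-1$ elsewhere. Return $\beta$ where $\Min(c)=K-1$, and $\Min(c)+1$ elsewhere.
\end{proof}

\begin{theorem}[Fixed-point lower bound, formal version of Theorem~\ref{thm:deglow}]\label{thm:f:deglow}
Fix $n_e=m\ge2$ and $n_v>8m^2$. Consider a looped transformer with $L$ layers, $h$ heads per layer and dimension $d$, and assume:
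\begin{itemize}
\item Its parameters and initial state may depend on $n_v$ and $m$, but not on the hypergraph.
\item Every vector multiplied by $\A$ or $\A^\top$ has entries in $2^{-p}\Z\cap[-2^p,2^p]$, and the output of each incidence head is determined by the exact products.
\item For $s=1$ and every hypergraph of this size with $w(e_j)=j$, it outputs all $D(v_s,v)$, or all distances from $v_s$, within $T$ loops.
\end{itemize}
Then $TLhd\,(2p+3\log_2m+5)>m/4$.
\end{theorem}

\begin{proof}
Put $q=TLhd$ and $b=2p+3\log_2m+5$, and suppose that $qb\le m/4$.

\textbf{Step 1: a random instance.} Put $v_1$ in every hyperedge. For each $i\in[m]$, take $8m$ further vertices of \emph{type} $i$, and leave all remaining vertices isolated. A vertex $v$ of type $i$ has a membership vector $z^v\in\{0,1\}^m$, where $z^v_j=1$ means $v\in e_j$. We set $z_j^v=0$ for $j<i$, and choose all other bits independently and uniformly. Call $z_i^v$ the \emph{leading bit} of $v$.

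The leading bit is $1$ exactly when $D(v_1,v)=i$. Also, $D(v_1,v)$ is the distance from $v_1$ to $v$, since the last hyperedge of any path contains both vertices. So in either task the output determines all leading bits.

\textbf{Step 2: a short record.} The run forms at most $q$ products $\A x$ or $\A^\top y$, in an order fixed by the architecture. All entries of these vectors and products are multiples of $2^{-p}$ of absolute value at most $9m^32^p$. Each therefore lies in a fixed set of at most $2^b$ numbers.

Define a record $\Gamma$ as follows. For a product $\A x$, record the operand entries $x_1,\dots,x_m$. For a product $\A^\top y$, record entries $1,\dots,m$ of the result. Pad with zeros if the run halts early. There are at most $2^{mqb}\le2^{m^2/4}$ possible records.

For a possible record $\gamma$ and $z\in\{0,1\}^m$, let $S_\gamma(z)$ be the list of the numbers $\sum_jjz_jx_j$, where $x$ ranges over the recorded operands. The map $S_\gamma$ is linear and takes at most $2^{qb}$ values on $\{0,1\}^m$. The record $\Gamma$ and the lists $S_\Gamma(z^v)$ of the typed vertices determine the results of all products. Hence they determine the run and its output. So for each $\gamma$ there is a function $F_\gamma$ with
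\begin{equation}\label{eq:record}
\Pr[\Gamma=\gamma]\le\Pr\big[F_\gamma\big((S_\gamma(z^v))_v\big)\text{ is the vector of leading bits}\big].
\end{equation}
On the right, $\gamma$ is fixed and there is no conditioning, so the vectors $z^v$ are independent.

\textbf{Step 3: each record is unlikely.} Fix $\gamma$ and write $S=S_\gamma$. For a membership vector $z$ of type $i$, let $\pi_i$ be the best probability of predicting $z_i$ from $S(z)$, and let $\eta_i=\mathsf H(z_i\mid S(z))$. By independence, the right side of \eqref{eq:record} is at most $\prod_i\pi_i^{8m}$.

Let $Z$ be uniform on $\{0,1\}^m$. Given $Z_1,\dots,Z_{i-1}$, linearity shows that knowing $S(Z)$ is equivalent to knowing $S(0,\dots,0,Z_i,\dots,Z_m)$. Thus $\eta_i=\mathsf H(Z_i\mid S(Z),Z_1,\dots,Z_{i-1})$. By the chain rule,
\[
\sum_{i=1}^m\eta_i=\mathsf H(Z\mid S(Z))\ge m-qb\ge3m/4 .
\]
As $\eta_i\le1$, at least $m/2$ indices have $\eta_i\ge1/2$. For these, $\pi_i\le0.9$ by Lemma~\ref{lem:fano}. Therefore $\Pr[\Gamma=\gamma]\le0.9^{4m^2}<2^{-m^2/2}$. Summing over all records gives $1<2^{-m^2/4}$, a contradiction.
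\end{proof}

\subsection{Helly}

For $x\in V$ and $e\in E$, let $\mathcal F(x,e)$ be the family of hyperedges that contain $x$ and meet $e$. Put $r(x,e)=|\mathcal F(x,e)|$. Repeated hyperedges are counted with multiplicity.

\begin{lemma}[Counting criterion]\label{lem:criterion}
For all $x$ and $e$ we have $\max_{v\in e}c(x,v)\le r(x,e)$. Consequently \eqref{eq:id} holds. The following are equivalent.
\begin{itemize}
\item \textbf{Part 1.} $H$ is Helly.
\item \textbf{Part 2.} For all $x$ and $e$, some vertex of $e$ lies in every member of $\mathcal F(x,e)$.
\item \textbf{Part 3.} Equality holds in \eqref{eq:id}.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v\in e$. Every hyperedge containing $x$ and $v$ meets $e$. So $c(x,v)$ is the number of members of $\mathcal F(x,e)$ that contain $v$. Hence $c(x,v)\le r(x,e)$, with equality exactly when $v$ lies in all of them. Since $\sum_xr(x,e)=\sum_{f:\,f\cap e\ne\emptyset}|f|$, summing over $x$ and $e$ proves \eqref{eq:id}. Equality holds in the sum exactly when it holds in every term, so Parts 2 and 3 are equivalent.

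The family $\mathcal F(x,e)\cup\{e\}$ is pairwise intersecting, so Part 1 implies Part 2.

Assume Part 2, and let $f_1,\dots,f_k$ be pairwise intersecting. We show by induction on $k$ that they have a common vertex. For $k=1$ this holds because hyperedges are nonempty. For $k>1$, choose $x\in f_1\cap\dots\cap f_{k-1}$. Then $f_1,\dots,f_{k-1}\in\mathcal F(x,f_k)$, and Part 2 gives a vertex of $f_k$ lying in all of them.
\end{proof}

\begin{theorem}[Helly, formal version of Theorem~\ref{thm:helly}]\label{thm:f:helly}
In the sense of Definition~\ref{def:solve}:
\begin{itemize}
\item \textbf{Part 1.} There is a compact transformer that solves the Helly task in $O(K+\log U)$ loops.
\item \textbf{Part 2.} There is a compact transformer that solves it in $O(K(1+\log_KU))$ loops when $g$ is removed from the encoding.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part 1.} Consider round $t$ of Algorithm~\ref{alg:helly}. If $t\le n_v$, then $c_i=c(v_t,v_i)$ for $i\in[n_v]$. By Lemma~\ref{lem:min}, line~\ref{line:left} subtracts $\max_{v\in e_j}c(v_t,v)$ from row $j$ for each $j\in[n_e]$, and zero from the other rows. If $t>n_v$, then $c=0$ and nothing is subtracted.

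If $t\le n_e$, line~\ref{line:right} adds $r(v_i,e_t)$ to row $i$ for each $i\in[n_v]$, and zero to the other rows. If $t>n_e$, it adds nothing. At the end,
\[
\sum_i\Delta_i=\sum_{x\in V}\sum_{e\in E}\Big(r(x,e)-\max_{v\in e}c(x,v)\Big).
\]
By Lemma~\ref{lem:criterion}, this vanishes exactly when $H$ is Helly.

The preprocessing takes $O(K+\log U)$ steps, each round takes $O(1)$ steps, and the final sum takes $K$ lookups and additions. All partial sums are integers of absolute value at most $K^3$. Lemma~\ref{lem:f:compile} gives the transformer.

\textbf{Part 2.} Run the program of Lemma~\ref{lem:geom} first. Since $\log U=O(K\log_KU)$, its cost bounds the total.
\end{proof}

\begin{theorem}[Helly lower bound, formal version of Theorem~\ref{thm:hellylow}]\label{thm:f:hellylow}
Fix $k\ge1$ and $n_v,n_e\ge3k+2$. Consider a looped transformer with $L$ layers, dimension $d$ and any number of heads, and assume:
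\begin{itemize}
\item Its parameters and initial state may depend on $n_v$ and $n_e$, but not on the hypergraph.
\item Rounding is deterministic and entrywise, and after each layer all entries of the state lie in a fixed set of at most $2^b$ numbers.
\item It decides the Helly property within $T$ loops for all hypergraphs of this size with unit weights.
\end{itemize}
Then $TLdb\ge k/2$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the instances.} For $P,Q\subseteq[k]\times[k]$, define $H(P,Q)$ on vertices $x_i,x_i',y_i$ for $i\in[k]$ and two more vertices $z,z'$. Its hyperedges are, for $i,j\in[k]$,
\[
f_j=\{z,y_j\}\cup\{x_i:(i,j)\in P\},\qquad
f_j'=\{z',y_j\}\cup\{x_i':(i,j)\in Q\},\qquad
h_i=\{x_i,x_i'\}.
\]
Add isolated vertices and copies of $h_1$ to reach the required size. This does not affect the Helly property.

We claim that $H(P,Q)$ is Helly exactly when $P\cap Q=\emptyset$. If $(i,j)\in P\cap Q$, then $f_j,f_j',h_i$ intersect pairwise and have no common vertex. Now let $P\cap Q=\emptyset$, and take a pairwise intersecting family. It contains $h_i$ for at most one $i$.
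\begin{itemize}
\item Suppose it contains no $f_j'$. Then $x_i$ is a common vertex if it contains $h_i$, and $z$ is a common vertex if it contains no $h_i$. The case with no $f_j$ is symmetric.
\item Suppose it contains some $f_j$ and some $f_l'$. These meet only if $j=l$, so the family contains exactly one hyperedge of each of these two kinds. No $h_i$ meets both, because $P\cap Q=\emptyset$. So $y_j$ is a common vertex.
\end{itemize}

\textbf{Step 2: locality.} Number the vertices and hyperedges so that $x_i,f_i$ have index $i$ and $x_i',f_i'$ have index $k+i$. By Definition~\ref{def:lt}, row $i$ of the output of a layer is determined by the input state together with row $i$ and column $i$ of $\A$. Hence, given the input state, output rows $1,\dots,k$ depend only on $P$, output rows $k+1,\dots,2k$ depend only on $Q$, and all other rows depend on neither.

\textbf{Step 3: counting.} The \emph{transcript} of a run lists rows $1,\dots,2k$ after each of the $TL$ layer applications, with the state frozen once the run halts. It determines the whole sequence of states, and there are at most $2^{2kTLdb}$ transcripts.

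Write $\overline P$ for the complement of $P$. All $2^{k^2}$ hypergraphs $H(P,\overline P)$ are Helly. Suppose that two of them, given by $P\ne P'$, have the same transcript, and assume by symmetry that $P\not\subseteq P'$. By Step 2 and induction on the layers, the run on $H(P,\overline{P'})$ has the same sequence of states, so it accepts. But $P\cap\overline{P'}\ne\emptyset$, contradicting Step 1. The transcripts are therefore distinct, and $2kTLdb\ge k^2$.
\end{proof}

Since $|\F_p|\le2^{2p+2}$, this theorem applies with $b=O(\log K)$ to the arithmetic in which Theorem~\ref{thm:f:helly} achieves $O(K)$ loops.

\subsection{Sequential Recognition}

\begin{proof}[Proof of Corollary~\ref{cor:ram}]
Discard isolated vertices. By Lemma~\ref{lem:criterion}, it suffices to evaluate both sides of \eqref{eq:id}. For a fixed $x$, a constant number of passes over the incidence lists gives all $c(x,v)$, and then all $\max_{v\in e}c(x,v)$, in time $O(N)$. For a fixed $e$, one pass finds the hyperedges meeting $e$. This gives the first bound.

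For the second, let $B$ be the $0/1$ incidence matrix, padded to size $K\times K$. The entries of $BB^\top$ are the numbers $c(x,v)$, and the nonzero entries of $B^\top B$ identify the intersecting pairs of hyperedges. Since $0\le c(x,v)<K$,
\[
\max_{v\in e}c(x,v)=\max_{v}\min\{(BB^\top)_{x,v},\,K\cdot B_{v,e}\}.
\]
Lemma~\ref{lem:dp} computes all of these numbers in time $K^{(3+\omega)/2+o(1)}$, which dominates the two ordinary matrix products. The numerical bound follows from $\omega<2.376$.
\end{proof}

\end{document}
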